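# A Sharp Overfitting Threshold for the $1/\sqrt k$ Lower Bound on Empirical Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a bounded target has two best approximations in a uniformly bounded class, and that their loss functions are at $L_1$ distance $\Delta>0$. For Donsker classes, empirical minimization is known to have error at least $c/\sqrt k$ on nearby noiseless targets. For the $p$-loss, $1<p<\infty$, we prove the lower bound $c(\Delta/2-\Gamma_k)_+^3/\sqrt k$ with no assumption on the complexity of the class. Here $\Gamma_k$ is the optimal risk minus the expected training error, and $c$ does not depend on the class. In particular, the slow rate holds for all bounded Glivenko–Cantelli classes. For the squared loss, the threshold $\Delta/2$ is sharp: we construct a compact class with $\Gamma_k=\Delta/2$ on which empirical minimization to accuracy $1/k$ has error $O(\log k/k)$, uniformly over a convex set of targets containing the class. A second construction shows that the exponent $3$ is optimal for targets in the convex hull of the original target and its best approximations.**

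***Index Terms*—Empirical minimization, function learning, Glivenko–Cantelli classes, lower bounds, overfitting.**

## I. Introduction

We study how much overfitting it takes for empirical minimization to escape the slow rate caused by multiple best approximations.

Let $F$ be a class of functions on a probability space $(\Omega,\mu)$. A learner observes independent points $X_1,\dots,X_k$ with law $\mu$ and the values of a target $T$ at these points. Fix $1<p<\infty$ and put $\ell(f,T)=|f-T|^p$. Write $Pg=\int g\,d\mu$ and $P_kg=k^{-1}\sum_i g(X_i)$. A *best approximation* of $T$ is a minimizer of the risk $P\ell(f,T)$ in $F$.

Since an infimum over a large class need not be attained, we allow a tolerance $\tau\ge0$. A *$\tau$-minimizer* is any rule that selects $\hat f\in F$ with
$$P_k\ell(\hat f,T)\le\inf_{f\in F}P_k\ell(f,T)+\tau .$$
Its error, and the expected training error of the class, are
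$$\mathcal E_k(T)=\mathbb E\,P\ell(\hat f,T)-\inf_{f\in F}P\ell(f,T),\qquad L_k(T)=\mathbb E\inf_{f\in F}P_k\ell(f,T).$$
For two best approximations $f_1,f_2$ of $T$, set $\Delta=P|\ell(f_1,T)-\ell(f_2,T)|$. We start from a theorem of Mendelson.

**Theorem 1.1 [1]:** Let $p\ge2$, let $F$ be a $\mu$-Donsker class bounded by $1$, and let $\mathcal T\supset F$ be convex and uniformly bounded. If some $T\in\mathcal T$ has two best approximations with $\Delta>0$, then exact empirical minimization satisfies $\sup_{S\in\mathcal T}\mathcal E_k(S)\ge c/\sqrt k$ for some $c>0$ and all large $k$.

The condition $\Delta>0$ is imposed in [1, Sec. II-A]. The slow targets are $(1-\lambda)T+\lambda f_1$, with $\lambda$ of order $1/\sqrt k$. The proof needs the empirical process to have oscillation a small multiple of $1/\sqrt k$ on a fixed ball around $f_1$, and $c$ depends on the radius of that ball. Lecué and Mendelson [2] improved the constant by bringing in the Gaussian width of the set of optimal loss functions. Their theorem is stated for pre-Gaussian classes, but it requires the same oscillation condition, and the bound is proportional to the square of the radius.

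Lower bounds that use noisy labels, such as those in [3] and [4], do not address this situation. There is no information-theoretic obstacle here. A single label at a point where $f_1\ne f_2$ distinguishes the two targets $(1-\lambda)T+\lambda f_j$, so any lower bound for them must use the way the algorithm works.

One might expect the Donsker assumption to be removable, on the grounds that a richer class should only make learning harder. We show that it can be removed up to a precise amount of overfitting, at which the conclusion can fail.

Given best approximations $f_1,\dots,f_m$ of $T$, define
$$\delta_k=L_k(T)-P\min_{j\le m}\ell(f_j,T).\tag{1.1}$$
This compares the training error with the risk of an oracle that picks the best of $f_1,\dots,f_m$ separately at each point.

**Theorem 1.2:** For $1<p<\infty$ and $R>0$ there are $c_0,c_1,c_2>0$, depending only on $p$ and $R$, with the following property. Let $F$ be any class bounded by $1$, let $|T|\le R$, and let $f_1,\dots,f_m$ be best approximations of $T$. Let $k\ge1$, assume that $\delta_k>0$, and put
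$$\lambda=\frac{c_1\delta_k}{m\sqrt k}\le\frac12,\qquad T_j=(1-\lambda)T+\lambda f_j .$$
Then every $\tau$-minimizer with $0\le\tau\le c_0(\delta_k/m)^2/\sqrt k$ satisfies
$$\max_{j\le m}\mathcal E_k(T_j)\ge\frac{c_2}{\sqrt k}\Big(\frac{\delta_k}{m}\Big)^3 .$$

To interpret this, measure overfitting by
$$\Gamma_k=\inf_{f\in F}P\ell(f,T)-L_k(T)\ge0 .$$
For $m=2$ we have $\delta_k=\Delta/2-\Gamma_k$.

**Corollary 1.3:** Let $1<p<\infty$, let $F$ be bounded by $1$, and let $\mathcal T\supset F$ be convex and bounded by $R$. Suppose that $T\in\mathcal T$ has two best approximations and that $\Gamma=\limsup_k\Gamma_k<\Delta/2$. For tolerances $\tau_k=o(1/\sqrt k)$,
$$\liminf_{k\to\infty}\sqrt k\,\sup_{S\in\mathcal T}\mathcal E_k(S)\ge c(p,R)\,(\Delta/2-\Gamma)^3 .$$
If $F$ is a $\mu$-Glivenko–Cantelli class, then $\Gamma=0$.

Thus a uniform law of large numbers, however slow, can replace the uniform central limit theorem. Even for Donsker classes, the constant no longer depends on a modulus of equicontinuity. The constant in [2] can still be larger when the set of best approximations is rich.

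The strict inequality $\Gamma<\Delta/2$ cannot be relaxed.

**Theorem 1.4:** Let $p=2$. There are a probability space, a class $F$ and a convex set $\mathcal T\supset F$ of functions bounded by $1$ such that:

1. $F$ is pre-Gaussian and is the union of two compact convex subsets of $L_2(\mu)$. Distinct members of $F$ are distinct in $L_2(\mu)$.
2. Some $T\in\mathcal T$ has exactly two best approximations, with $\Delta>0$ and $\Gamma_k=\Delta/2$ for every $k$.
3. For every $k\ge2$ and $\tau>0$, every $\tau$-minimizer satisfies
$$\sup_{S\in\mathcal T}\mathcal E_k(S)\le C\Big(\frac{\log k}{k}+\tau\Big).$$

In this example overfitting improves the rate. On the segments joining $T$ to its best approximations, minimization over $\{f_1,f_2\}$ has worst-case error at least $c/\sqrt k$. Adding the rest of $F$ leaves the optimal risks unchanged and reduces the error to $O(\log k/k)$. The construction uses narrow spikes, as do some statistically optimal interpolation rules [5]. Here the spikes cancel the sampling fluctuations that would otherwise decide between $f_1$ and $f_2$.

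The cubic dependence in Theorem 1.2 is also correct.

**Theorem 1.5:** Let $p=2$. There are absolute constants $c,C,k_0>0$ such that for every $0<\varepsilon\le1/100$ there are a probability space, a countable class $F$ bounded by $1$, and a target $T$ bounded by $1$ with the following properties. The target has exactly four best approximations $f_1,\dots,f_4$, and $c\varepsilon\le\delta_k\le\varepsilon$ for $k\ge k_0$. For every $k$ and $\tau>0$, every $\tau$-minimizer satisfies
$$\sup_{S\in\operatorname{conv}\{T,f_1,\dots,f_4\}}\mathcal E_k(S)\le C\Big(\frac{\varepsilon^3}{\sqrt k}+\tau+e^{-ck}\Big).$$

Taking $\tau=1/k$, then $k\to\infty$ and $\varepsilon\to0$, shows that no smaller exponent can replace $3$ in Theorem 1.2, whatever the choice of $\lambda$. Unlike the target set in Theorem 1.4, this one does not contain all of $F$.

We end with notation. The letters $c,C$ denote positive absolute constants, which may vary between occurrences, unless a dependence is indicated. We assume that empirical infima are measurable and that $\hat f(x)$ is jointly measurable in the sample and $x$. The symbol $\mathbb E$ denotes expectation over the sample.

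## II. Preliminaries

For a target $S$, let
$$\Phi_S=\inf_{f\in F}\sum_{i=1}^k\ell(f,S)(X_i),\qquad g_S(x)=\mathbb E(\Phi_S\mid X_1=x)-\mathbb E\Phi_S .$$
Thus $\mathbb E\Phi_S=kL_k(S)$ and $Pg_S=0$. The function $g_S$ is the first term of the Hoeffding decomposition [6] of $\Phi_S$.

The sum $\sum_i(g_S-g_{S'})(X_i)$ is an orthogonal projection of the symmetric statistic $\Phi_S-\Phi_{S'}$. Therefore
$$k\,\|g_S-g_{S'}\|_2^2\le\mathbb E(\Phi_S-\Phi_{S'})^2.\tag{2.1}$$
If all the losses $\ell(f,S)$ take values in $[0,B]$, changing one observation changes $\Phi_S$ by at most $B$. The Efron–Stein inequality [7, Ch. 3] then gives
$$\operatorname{var}(\Phi_S)\le kB^2.\tag{2.2}$$

Moving the target towards a best approximation, as in [1], penalizes functions whose loss differs from that approximation's loss. The following version of this fact uses exp-concavity in the manner of [8].

**Lemma 2.1:** Suppose that $|f-T|\le M$ for all $f\in F$. Let $f_*$ be a best approximation of $T$, let $0<\lambda\le1/2$, and put $S=(1-\lambda)T+\lambda f_*$. With $\kappa=(p-1)/(pM^p)$, every $f\in F$ satisfies
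$$P\ell(f,S)-P\ell(f_*,S)\ge\frac{2^{1-p}\kappa\lambda}{3}\,P\big(\ell(f,T)-\ell(f_*,T)\big)^2 .$$

*Proof:* Let $\phi(x)=|x|^p$. At a given point write $a=f_*-T$, $y=f-T$ and $z=(y-\lambda a)/(1-\lambda)$. Since $\phi(z)\ge\phi(y)+\phi'(y)(z-y)$,
$$\ell(f,S)-\ell(f_*,S)=(1-\lambda)^p\big(\phi(z)-\phi(a)\big)\ge(1-\lambda)^{p-1}\big(\phi(y)-\phi(a)+\lambda D\big),$$
where $D=\phi(a)-\phi(y)-\phi'(y)(a-y)$.

The function $e^{-\kappa\phi}$ is concave on $[-M,M]$, because it is continuously differentiable and $\phi''\ge\kappa(\phi')^2$ away from $0$. With $w=\phi(a)-\phi(y)$, concavity gives $e^{-\kappa w}\le1-\kappa\phi'(y)(a-y)$. As $|\kappa w|\le1$,
$$D\ge\kappa^{-1}\big(e^{-\kappa w}-1+\kappa w\big)\ge\kappa w^2/3 .$$
Integrate, and use $P(\phi(y)-\phi(a))\ge0$. □

### A. An Outline of the Proof

Replace an observation by a fixed point $x$. The old empirical minimizer is a candidate for the new sample, and for exact minimization this gives
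$$g_S(x)+L_k(S)\le\mathbb E\,\ell(\hat f,S)(x).$$
If the algorithm has a small error at $T_j$, Lemma 2.1 shows that the right-hand side for $S=T_j$ is close to $\ell(f_j,T)(x)$. By (2.1), the left-hand side hardly changes when the target moves by a small multiple of $1/\sqrt k$. Hence the single function $g_T+L_k(T)$ lies approximately below every $\ell(f_j,T)$. Its mean is $L_k(T)$, so $\delta_k$ cannot be appreciably positive.

Replacement of observations is familiar from stability arguments [9]. Projections and small changes of measure are standard tools for bounding fluctuations from below [10], [11].

For Theorem 1.4 we place two isometric copies of a class on the two halves of $\Omega$. On the first half the class can fit any sample, so the observations there have no effect on the choice of function. On the second half the class is small and the two optimal loss functions coincide. The algorithm therefore sees the correct distances, but none of the fluctuations of $\ell(f_1,T)-\ell(f_2,T)$.

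## III. Detailed Proof

To accommodate tolerances of order $1/\sqrt k$, we replace about $\sqrt k$ observations instead of one.

**Lemma 3.1:** Suppose that $0\le\ell(f,S)\le B$ for all $f\in F$. Let $\hat f$ be a $\tau$-minimizer for $S$, and put $h(x)=\mathbb E\,\ell(\hat f,S)(x)$. For every $0<\theta\le1$,
$$P\big(g_S+L_k(S)-h\big)_+\le B\theta+\frac{\tau\sqrt k}{\theta}.$$

*Proof:* Let $A=\{g_S+L_k(S)>h\}$. We may assume that $\mu(A)>0$. Write $P_A$ for integration with respect to $\mu(\cdot\mid A)$, and set $\alpha=\theta\sqrt{\mu(A)/k}$.

Independently for each $i$, with probability $\alpha$, replace $X_i$ by a fresh point with law $\mu(\cdot\mid A)$. Let $\Phi'$ be the value of $\Phi_S$ on the resulting sample. Using the original $\hat f$ as a candidate,
$$\mathbb E\Phi'\le(1-\alpha)(\mathbb E\Phi_S+k\tau)+\alpha kP_Ah .$$
Hence
$$\mathbb E\Phi'-\mathbb E\Phi_S\le\alpha k\big(P_Ah-L_k(S)\big)+k\tau.\tag{3.1}$$

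Put $w=1_A/\mu(A)-1$. The new sample has density
$$\prod_{i=1}^k\big(1+\alpha w(X_i)\big)=1+\alpha\sum_{i=1}^kw(X_i)+\rho$$
with respect to $\mu^k$, where $\rho$ collects the terms of degree at least two. Since $Pw=0$ and $k\alpha^2Pw^2\le\theta^2$, orthogonality gives
$$\mathbb E\rho^2=(1+\alpha^2Pw^2)^k-1-k\alpha^2Pw^2\le e^{\theta^2}-1-\theta^2\le\theta^4 .$$
Also $P(g_Sw)=P_Ag_S$. By (2.2) and the Cauchy–Schwarz inequality,
$$\mathbb E\Phi'-\mathbb E\Phi_S\ge\alpha kP_Ag_S-B\sqrt k\,\theta^2.\tag{3.2}$$
Combine (3.1) and (3.2), multiply by $\mu(A)/(\alpha k)$, and use $\mu(A)\le1$. □

*Proof of Theorem 1.2:* Set $M=1+R$, $B=(2M)^p$ and $\eta=\delta_k/m\le B$. Take
$$\lambda=\frac{\eta}{18pB\sqrt k},\qquad\theta=\frac{\eta}{6B},\qquad\tau\le\frac{\eta^2}{36B\sqrt k}.$$
All the losses involved lie in $[0,B]$, and $|\ell(f,T_j)-\ell(f,T)|\le pB\lambda$ for $f\in F$. Consequently $|\Phi_{T_j}-\Phi_T|\le pB\lambda k$. This and (2.1) yield
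$$|L_k(T_j)-L_k(T)|\le pB\lambda,\qquad\|g_{T_j}-g_T\|_2\le pB\lambda\sqrt k.\tag{3.3}$$

Let $\hat f_j$ be the output for $T_j$, and let $h_j(x)=\mathbb E\,\ell(\hat f_j,T_j)(x)$. Pointwise, $g_T+L_k(T)-\ell(f_j,T)$ is at most
$$e_j=|g_T-g_{T_j}|+2pB\lambda+\big(g_{T_j}+L_k(T_j)-h_j\big)_++\mathbb E\big|\ell(\hat f_j,T)-\ell(f_j,T)\big| .$$
The functions $e_j$ are nonnegative, so
$$g_T+L_k(T)-\min_j\ell(f_j,T)\le\sum_je_j .$$
The integral of the left-hand side is $\delta_k$. Thus $Pe_j\ge\eta$ for some $j$.

By (3.3) and Lemma 3.1, the first three terms of $e_j$ have total integral at most
$$3pB\lambda\sqrt k+B\theta+\tau\sqrt k/\theta\le\eta/2 .$$
Therefore $\mathbb E\,P|\ell(\hat f_j,T)-\ell(f_j,T)|\ge\eta/2$. Lemma 2.1 and Jensen's inequality now give
$$\mathcal E_k(T_j)\ge\frac{2^{1-p}\kappa\lambda}{3}\cdot\frac{\eta^2}{4}=\frac{c_2\eta^3}{\sqrt k}.\qquad\square$$

*Proof of Corollary 1.3:* Apply Theorem 1.2 with $m=2$. The targets $T_1,T_2$ belong to $\mathcal T$, and the condition on the tolerance holds for large $k$.

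For the last assertion, $\Gamma_k\le\mathbb E\sup_f(P-P_k)\ell(f,T)$. By symmetrization and contraction, this is at most $C(p,R)$ times the Rademacher average of $F$. That average tends to zero for a bounded Glivenko–Cantelli class (see [12, Ch. 4] and [13, Sec. 2.3]). □

The restriction $p>1$ is needed. For $p=1$, let $F$ consist of the constants in $[-1,1]$, and let $r$ take the values $\pm1$ with equal probabilities. Consider the targets $a+br$ with $|a|\le1$ and $0\le b\le2$. Every member of $F$ is a best approximation of $2r$, and their losses are distinct. Yet every exact empirical minimizer for $a+br$ lies in $[a-b,a+b]$ and has error zero.

### A. Constructing a Class at the Threshold

From now on $p=2$. The functions in this subsection are bounded by $4$. Dividing them by $4$ gives the normalization in Theorem 1.4.

Let $r=1_{[0,1/2)}-1_{[1/2,1)}$. For $n\ge1$ put $N_n=2^{8^n}$. Let $H_{n,i}$, $i\le N_n$, be the Haar functions of supremum norm one supported on the dyadic intervals of length $1/N_n$. Let $\mathcal H\subset L_2[0,1)$ be the closed span of $1$, $r$ and the $H_{n,i}$. For $u\in\mathcal H$ write
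$$u=s+tr+v,\qquad v=\sum_{n,i}u_{n,i}H_{n,i},\qquad\|v\|_*=\sum_n\frac1n\sum_i|u_{n,i}| .$$
The partial sums over $n$ are conditional expectations of $u$, so they are bounded by $\|u\|_\infty$. We define a bounded $u$ pointwise as their upper limit.

Let $Y$ be the disjoint union of two points $y_0,y_1$ and of sets $Y_n$ of cardinality $N_n$. Let $\nu$ give mass $1/4$ to each of $y_0,y_1$ and spread mass $2^{-n-1}$ uniformly on $Y_n$. Choose orthogonal $\pm1$-valued Walsh functions $w_{n,i}$, $i\le N_n$, on $Y_n$, and extend them by zero. The formulas
$$J1=2\cdot1_{\{y_0\}},\qquad Jr=2\cdot1_{\{y_1\}},\qquad JH_{n,i}=(2^{n+1}/N_n)^{1/2}w_{n,i}$$
define an isometry $J:\mathcal H\to L_2(\nu)$.

Let $\Omega$ be the disjoint union of $[0,1)$ and $Y$, and let $\mu$ be the average of Lebesgue measure and $\nu$. Write $\tilde u$ for the function equal to $u$ on $[0,1)$ and to $Ju$ on $Y$. The map $u\mapsto\tilde u$ is again an isometry. Define
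$$K=\{u=tr+v:\ 1\le t\le2,\ \|v\|_*\le t-1,\ \|u\|_\infty\le3\},$$
$$\mathcal U=\{u=s+tr+v:\ |s|\le1,\ |t|\le2,\ \|v\|_*\le1,\ \|u\|_\infty\le3\},$$
and set
$$F=\{\tilde u:u\in K\cup(-K)\},\qquad\mathcal T=\{\tilde u:u\in\mathcal U\}.$$
Then $\mathcal T$ is convex and contains $F$. Put $W=4$ on $\{y_0,y_1\}$ and $W=n(2^{n+1}/N_n)^{1/2}\le1/8$ on $Y_n$. Pointwise on $Y$,
$$|Ju|\le W\quad(u\in\mathcal U),\qquad|Jv|\le\|v\|_*/8.\tag{3.4}$$

The set $K$ is closed and convex. Its level-$n$ components lie in the absolutely convex hull of $N_n$ vectors of norm $n/\sqrt{N_n}$, so $K$ is compact. The expected supremum of the isonormal Gaussian process on that hull is at most $n\sqrt{2\log(2N_n)/N_n}$. These bounds are summable, so the process on $F$ is almost surely a uniform limit of continuous finite-dimensional processes. This proves part 1 of Theorem 1.4.

**Lemma 3.2:** Let $x_1,\dots,x_l\in[0,1)$ be distinct and let $z_1,\dots,z_l\in[-3,3]$. The step functions $u\in K$ with $u(x_i)=z_i$ for all $i$ are dense in $K$ in the $L_2$ norm. The same holds for $-K$.

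*Proof:* Truncate the expansion of a given element of $K$, and mix the result with $3r/2$, giving the latter a small weight. This reduces the problem to approximating a finite expansion $u=tr+v\in K$ with $\|v\|_*<t-1$ and $\|u\|_\infty<3$.

Choose an integer $Q$ with $6/Q\le3-\|u\|_\infty$. Take $n_0$ so large that $u$ is constant on the dyadic intervals of length $1/N_{n_0}$ and the $x_i$ lie in different such intervals. Put $a_i=(z_i-u(x_i))/Q$. At each of the levels $n_0+1,\dots,n_0+Q$, add the multiple of a Haar function that has the value $a_i$ at $x_i$.

Each successive support lies in the half of the preceding one that contains $x_i$. The values created are therefore of the form $u(x_i)+qa_i$ with $-1\le q\le Q$. They lie in $[-3,3]$, and the new value at $x_i$ is $z_i$. The modification adds at most $6l/n_0$ to $\|v\|_*$, and its $L_2$ norm tends to zero as $n_0\to\infty$. For large $n_0$ the modified function belongs to $K$. □

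*Proof of Theorem 1.4:* Fix a target $u_0=s_0+t_0r+v_0\in\mathcal U$. For a weight $d\ge0$ on $Y$, let
$$R_d(u)=\sum_{y\in Y}\nu(y)d(y)\big(Ju(y)-Ju_0(y)\big)^2 .$$
The weight $d\equiv1$ gives the true risk $R_1(u)=\|u-u_0\|_2^2$. The empirical weight
$$\hat d(y)=\frac{2\,|\{i:X_i=y\}|}{k\,\nu(y)}$$
satisfies
$$\mathbb E\hat d(y)=1,\qquad\operatorname{var}\hat d(y)\le\frac{2}{k\nu(y)},\qquad\sum_y\nu(y)\hat d(y)\le2.\tag{3.5}$$

The empirical risk of $\tilde u$ equals $R_{\hat d}(u)/2$ plus a nonnegative contribution from $[0,1)$. The sample points in $[0,1)$ are almost surely distinct, and $R_{\hat d}$ is $L_2$-continuous because $\hat d$ has finite support. By Lemma 3.2, the infimum of the empirical risk is $\frac12\min_{K\cup(-K)}R_{\hat d}$. Thus every $\tau$-minimizer $\hat u$ satisfies
$$R_{\hat d}(\hat u)\le\min_{K\cup(-K)}R_{\hat d}+2\tau.\tag{3.6}$$

For part 2, take $u_0=1$. If $u=tr+v$, then
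$$R_d(u)=d(y_0)+d(y_1)t^2+\sum_y\nu(y)d(y)(Jv(y))^2 .$$
The best approximations are exactly $\pm r$, with risk $2$. The expected training error is $\frac12\mathbb E(\hat d(y_0)+\hat d(y_1))=1$, so $\Gamma_k=1$. The two optimal losses agree on $Y$, and their difference has modulus $4$ on $[0,1)$. Hence $\Delta=2$.

We turn to part 3. By symmetry we may assume $t_0\ge0$. Since risks are bounded, we may also assume $\tau\le1/2$.

Suppose that $d(y_1)\ge1/2$ and $\sum_y\nu(y)d(y)\le2$. For $u=-tr+v\in-K$, (3.4) gives
$$R_d(u)-R_d(r)\ge d(y_1)(t+1)(t-1+2t_0)-\frac{t-1}{16}\ge2t_0+\frac{t-1}{2}.\tag{3.7}$$
With $d\equiv1$, this shows that the projection $u_*$ of $u_0$ onto $K$ is a best approximation in the whole class. Moreover, if $t_0\le1/2$ then $u_*=r$, because for $u=tr+v\in K$,
$$R_1(u)-R_1(r)\ge(t-1)(t+1-2t_0)-\frac{t-1}{32}\ge0 .$$

Let $e=R_1(\hat u)-R_1(u_*)$. By (3.5) and Chebyshev's inequality, the event $\hat d(y_1)<1/2$ contributes at most $C/k$ to $\mathbb Ee$. Outside this event there are two cases.

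If $\hat u=-tr+v\in-K$, then (3.6) and (3.7) give $t_0\le\tau$ and $t-1\le4\tau$. Hence $u_*=r$ and $\|v\|_2\le\tau/2$. It follows that $e\le C\tau$.

If $\hat u\in K$, convexity gives $e\ge\|\hat u-u_*\|_2^2$. By (3.6),
$$e\le2\tau+\sum_y\nu(y)\big(1-\hat d(y)\big)\,J(\hat u-u_*)(y)\,J(\hat u+u_*-2u_0)(y).$$
Let $Y'$ consist of $y_0,y_1$ and the sets $Y_n$ with $N_n\le k^2$. Using (3.4), and the Cauchy–Schwarz inequality on $Y'$, we obtain $e\le2\tau+Z\sqrt e+Z'$, where
$$Z^2=16\sum_{y\in Y'}\nu(y)(1-\hat d(y))^2W(y)^2,\qquad Z'=8\sum_{y\notin Y'}\nu(y)(1+\hat d(y))W(y)^2 .$$
Thus $e\le4\tau+Z^2+2Z'$. By (3.5) and the choice of $N_n$,
$$\mathbb EZ^2\le\frac{32}{k}\Big(32+\sum_{n:\,8^n\le2\log_2k}n^22^{n+1}\Big)\le\frac{C\log k}{k},$$
$$\mathbb EZ'=16\sum_{n:\,N_n>k^2}\frac{n^2}{N_n}\le\frac{16}{k}\sum_n\frac{n^2}{\sqrt{N_n}}\le\frac Ck .$$
None of these bounds depends on the target, which completes the proof. □

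The overfitting in this example is done by step functions, so it does not depend on the choice of versions on null sets. The empirical infimum need not be attained. If one adds to $F$ all $[-3,3]$-valued modifications on finite subsets of $[0,1)$, exact minimizers exist, and the same proof gives part 3 with $\tau=0$.

### B. Constructing Classes Near the Threshold

We now prove Theorem 1.5. The four best approximations form two pairs, each of diameter of order $\varepsilon$. Overfitting removes all confusion between the pairs. Confusion within a pair persists only for targets within distance of order $\varepsilon/\sqrt k$ of $T$, where it costs $O(\varepsilon^2\cdot\varepsilon/\sqrt k)$.

Let $v_j=(\cos\theta_j,\sin\theta_j)$, where
$$\theta_1=\frac\pi{12},\qquad\theta_2=\frac\pi{12}+\varepsilon,\qquad\theta_3=\frac{5\pi}{12}-\varepsilon,\qquad\theta_4=\frac{5\pi}{12}.$$
For $z\in\mathbb R^2$ put $\Lambda_\varphi(z)=z_1\sin\varphi-z_2\cos\varphi$. For $i=1,2,3$ set $\varphi_i=(\theta_i+\theta_{i+1})/2$ and $\beta_i=\sin((\theta_{i+1}-\theta_i)/2)$. Then
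$$\langle z,v_i-v_{i+1}\rangle=2\beta_i\Lambda_{\varphi_i}(z).\tag{3.8}$$

The space $\Omega$ consists of thirteen copies of $[0,1)$, each with uniform measure of mass $1/13$. One is called $\Omega_*$. The others, $\Omega_\varphi$, are indexed by the six angles $\varphi_1,\varphi_2,\varphi_3,\pi/6,\pi/3,\pi/2$ and their shifts by $\pi/2$.

Let $S_z$ equal $\Lambda_\varphi(z)$ on $\Omega_\varphi$ and $0$ on $\Omega_*$. The angles come in orthogonal pairs, so $\|S_z\|_2^2=\frac6{13}|z|^2$. Put $T=0$ and $f_j=S_{v_j}$.

A *type* is a pair $(j,A)$ with $j\in\{1,2,3\}$ or a pair $(j,B)$ with $j\in\{2,3,4\}$. Each type has a set of permitted values on each $\Omega_\varphi$. This set consists of the values of $f_1,\dots,f_4$ on $\Omega_\varphi$, with three exceptions.

1. On $\Omega_{\varphi_i}$, $i=1,2,3$, only the values with the same sign as $f_j$ are permitted.
2. The smallest value $b=\sin\theta_1$ is removed on $\Omega_{\pi/2}$ for the types $A$, and on $\Omega_\pi$ for the types $B$.
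3. With $\beta=\sin(\pi/12-\varepsilon)$, the value $\beta$ is added on $\Omega_{\pi/3}$ for the types $A$, and the value $-\beta$ is added on $\Omega_{\pi/6}$ for the types $B$. In each case this is the negative of the existing value of least modulus.

For every type with index $j$, the values of $f_j$ are permitted.

A function of type $(j,M)$, where $M\in\{A,B\}$, is obtained from $f_j$ as follows. Choose finitely many disjoint dyadic intervals outside $\Omega_*$, whose union $U$ has $\mu(U)\le1/16$. Assign a permitted value on each of them, and assign the value $4\sqrt{\mu(U)}$ on $\Omega_*$. The class $F$ of all such functions is countable and bounded by $1$.

*Proof of Theorem 1.5:* Fix $z\in\operatorname{conv}\{0,v_1,\dots,v_4\}$. Let $v_{j_*}$ be a point among the $v_j$ nearest to $z$, and put $G_j=\langle z,v_{j_*}-v_j\rangle\ge0$.

The polygon has diameter $1$. Thus modifying $f_j$ on $U$ lowers the risk by at most $\mu(U)$, while the value on $\Omega_*$ raises it by $16\mu(U)/13$. Hence $f_{j_*}$ is a best approximation of $S_z$, and $f_1,\dots,f_4$ are exactly the best approximations of $T$. A function of type $(j,M)$ has excess risk at most
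$$G_j+6\mu(U).\tag{3.9}$$

Let $q_\varphi$ and $q_*$ be the empirical frequencies of the regions. The sample points are almost surely distinct, and can be covered by intervals of arbitrarily small total measure. So the infimum of the empirical risk over a type is
$$\sum_\varphi q_\varphi\operatorname{dist}\big(\Lambda_\varphi(z),\text{ permitted values on }\Omega_\varphi\big)^2=D_j+E_M ,$$
where $D_j$ collects the terms of $\varphi_1,\varphi_2,\varphi_3$ and $E_M$ collects the others. The empirical risk of an individual function exceeds this infimum by at least $16q_*\mu(U)$.

Put $b'=\sin\theta_2$. When the target has the value $y$, removing $b$ in rule 2 increases the squared distance by
$$\psi(y)=(b'-b)(b+b'-2y)_+ .$$
The function $\psi$ is nonincreasing, and $\psi(0)=\sin\varepsilon\,\sin(\pi/6+\varepsilon)\in[\varepsilon/3,\varepsilon]$. At $z=0$, rules 1 and 3 do not change the distance to the permitted values. Therefore
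$$\delta_k=\psi(0)\,\mathbb E\min(q_{\pi/2},q_\pi),$$
which lies between $c\varepsilon$ and $\varepsilon$ for $k\ge k_0$.

It remains to bound the error. With probability at least $1-Ce^{-ck}$, all thirteen frequencies are at least $1/26$. We work on this event.

On $\Omega_{\varphi_i}$, the function $f_{j_*}$ has the sign of $\Lambda_{\varphi_i}(z)$ whenever the latter is nonzero. Using the opposite sign increases the squared distance by at least $4\beta_i|\Lambda_{\varphi_i}(z)|$. By (3.8), if $j'$ lies between $j_*$ and $j$, endpoints included, then
$$D_j-D_{j'}\ge(G_j-G_{j'})/13.\tag{3.10}$$

Let the $\tau$-minimizer have type $(j,M)$. Then $\mu(U)\le2\tau$, and $D_j+E_M$ is within $\tau$ of its minimum over all types. If $(j_*,M)$ is a type, (3.10) gives $G_j\le13\tau$.

The two remaining cases are exchanged by the symmetry $z_1\leftrightarrow z_2$, so suppose that $j_*=1$ and $M=B$. If $E_A\le E_B$, comparison with the type $(1,A)$ again gives $G_j\le13\tau$. In any case, comparison with $(2,B)$ gives
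$$G_j\le G_2+13\tau\le\frac{\varepsilon^2|z|}{2}+13\tau,\tag{3.11}$$
since $z$ lies in the sector between the angles $\theta_1$ and $\theta_1+\varepsilon/2$.

We determine when $E_A>E_B$ is possible. On $\Omega_{\pi/6}$ the target is nonnegative, so the extra value $-\beta$ gives no advantage to $B$. Hence
$$E_A-E_B=q_{\pi/2}\psi(z_1)-q_\pi\psi(z_2)-q_{\pi/3}\,\gamma,$$
where $\gamma\ge0$ is the gain from the extra value $\beta$ on $\Omega_{\pi/3}$.

If $|z|\ge0.3$, then $z_1>0.28>b'$. Thus $\psi(z_1)=0$ and $E_A\le E_B$.

If $|z|<0.3$, then $y=\Lambda_{\pi/3}(z)$ satisfies $0.7|z|\le y\le0.213$. The two positive values of the $f_j$ on $\Omega_{\pi/3}$ exceed $0.69$, and $0.249\le\beta\le0.259$. So $-\beta$ is the nearest of the four original values to $y$, and $\gamma=4\beta y\ge|z|/2$. Since $z_1\ge z_2$,
$$E_A-E_B\le\varepsilon\,|q_{\pi/2}-q_\pi|-|z|/52 .$$

Consequently $E_A>E_B$ forces $|z|\le52\varepsilon|q_{\pi/2}-q_\pi|$. Together with (3.11), this shows that in every case
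$$G_j\le26\,\varepsilon^3|q_{\pi/2}-q_\pi|+13\tau .$$
Since $\mathbb E|q_{\pi/2}-q_\pi|\le1/\sqrt k$ and risks are bounded, (3.9) completes the proof. □

## References

[1] S. Mendelson, "Lower bounds for the empirical minimization algorithm," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, pp. 3797–3803, 2008.

[2] G. Lecué and S. Mendelson, "Sharper lower bounds on the performance of the empirical risk minimization algorithm," *Bernoulli*, vol. 16, no. 3, pp. 605–613, 2010.

[3] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, pp. 1974–1980, 1998; correction, vol. 54, 2008.

[4] G. Kur and A. Rakhlin, "On the minimal error of empirical risk minimization," in *Proc. Conf. Learning Theory*, 2021, arXiv:2102.12066.

[5] M. Belkin, A. Rakhlin, and A. B. Tsybakov, "Does data interpolation contradict statistical optimality?" in *Proc. AISTATS*, 2019.

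[6] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[8] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[9] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[10] J. Wehr and M. Aizenman, "Fluctuations of extensive functions of quenched random couplings," *J. Statist. Phys.*, vol. 60, pp. 287–306, 1990.

[11] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, vol. 47, no. 4, pp. 2140–2171, 2019.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. New York: Springer-Verlag, 1991.

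[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York: Springer-Verlag, 1996.
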